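# Near-Optimal Lower Bounds for Rank-one Descent on Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-one Riemannian subspace descent (R1RSD) algorithm of Darmwal and Rajawat has an $O(n\kappa\log(1/\epsilon))$ iteration bound on $n\times n$ positive definite matrices. We prove that, for black-box objectives, the factor $n\kappa$ can be improved by at most a logarithm. Our objectives are geodesically strongly convex, and $\kappa\ge C\log n$ bounds their condition number on the order interval $e^{-\kappa/5}I\preceq X\preceq e^{\kappa/5}I$, which contains the minimizer. To reduce the optimality gap by a fixed constant factor, every randomized method that moves by rank-one updates needs $\Omega(n\kappa/\log(n\kappa))$ updates. This holds even with exact line search and exact derivatives of all orders at the iterates. Every randomized method that sees only values and gradient–vector products needs as many queries, wherever it places them. A variant of R1RSD attains $O(n\kappa)$ iterations without a spectral gap, under a relaxed global smoothness condition that the hard instances satisfy. For globally $L$-smooth objectives with initial gap at most $D_0$, the $O(nLD_0/\epsilon^2)$ stationarity bound is also tight up to a logarithm when $\epsilon=L\sqrt n/16$ and $LD_0/\epsilon^2\ge C\log n$.

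## I. Introduction

Darmwal and Rajawat [1] compute symmetric positive definite (SPD) solutions of matrix equations by solving

$$\min_{X\in\mathbb P^n} f(X),$$

where $\mathbb P^n$ is the SPD manifold and $f\ge0$ is a squared residual. Their R1RSD algorithm avoids cubic-cost iterations in two ways. It changes the iterate by a rank-one matrix, and it accesses the gradient through matrix–vector products. Their analysis treats $f$ as a black box. With $D_0=f(X_0)$, it gives $O(nLD_0/\epsilon^2)$ iterations for $L$-smooth functions, and $O(n\kappa\log(D_0/\epsilon))$ iterations for strongly convex functions with condition number $\kappa$.

It is not clear that $n$ and $\kappa$ must multiply. A generic solution is $n$ rank-one updates away from the starting point, and negative curvature forces about $\kappa$ gradient queries when $n$ is fixed [2], [3]. These facts leave room for a method with $n+\kappa$ iterations. Such a method might exploit the full gradient, which [1] maintains at quadratic cost in several examples, or it might use momentum or second derivatives.

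We show that either of the two cost-saving restrictions alone forces nearly $n\kappa$ steps. Here $\kappa\ge C\log n$ is measured on an order interval containing the initial point and the minimizer, and the task is to reduce the objective by a factor of $10^4$. Our contributions are as follows.

- **Rank-one updates.** Every randomized method needs $\Omega(n\kappa/\log(n\kappa))$ updates, even if it sees $f$ exactly on a small ball around each iterate. This covers exact dominant eigenvectors and Hessians, and exact line search may be added.
- **Partial derivative information.** With unrestricted query points, $\Omega(n^2\kappa/\log(n\kappa))$ exact scalar linear measurements of $f$ and its derivatives are necessary. In particular, $\Omega(n\kappa/\log(n\kappa))$ gradient–vector products are necessary.
- **Stationary points.** Both bounds hold for globally smooth functions with $LD_0/\epsilon^2$ in place of $\kappa$, at the accuracy $\epsilon=L\sqrt n/16$.
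- **Upper bounds.** We recover the iteration bounds of [1] without its spectral gap assumption. In the strongly convex case we relax global smoothness, which cannot hold together with strong convexity.

The proof rests on two observations. First, an order interval compatible with condition number $\kappa$ has room for $e^{\Omega(n^2\kappa)}$ well-separated minimizers. Second, the Sherman–Morrison formula, which makes gradients cheap to maintain, also makes them uninformative. For a log-determinant objective, a rank-one update changes the entire local expansion through only $O(n)$ bounded numbers. A small random perturbation of the objective then limits each such number to logarithmically many useful bits.

### A. Related Work

Hamilton and Moitra [2] introduced the packing argument against acceleration, for noisy oracles on the hyperbolic plane. The closest work is that of Criscitiello and Boumal [3], who handled exact gradients by adding bump functions chosen by an adversary. On $\mathbb P^n$ they obtain $\tilde\Omega(\kappa/n)$ gradient queries for deterministic methods, with $\kappa$ measured on a Riemannian ball. They ask about randomized methods and about the factor $1/n$. We borrow both the packing idea and the use of small local perturbations. Our perturbation is drawn before the method runs, and we count the information in one update or one scalar measurement.

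Further lower bounds on hyperbolic space appear in [4]–[7]. They include tight bounds for Lipschitz objectives [5], [6] and bounds for higher-order oracles [7], all for deterministic methods. Euclidean lower bounds are known for exact function values [8], [9] and for solving linear systems by matrix–vector products [10]. None of these works charges for the rank of an update. Our measurement bound also applies to the subspace and coordinate methods of [11], [12], viewed as black-box methods.

**Table I.** Lower bounds on $\mathbb P^n$ for large $\kappa$, with logarithms omitted.

| Source | Smooth on | Methods | Full gradients | Rank-one updates or gradient–vector products |
|---|---|---|---|---|
| [3] | Riemannian ball | deterministic | $\kappa/n$ | not considered |
| This work | Riemannian ball | randomized | $\kappa/\sqrt n$ | $\sqrt n\,\kappa$ |
| This work | order interval | randomized | $\kappa$ (tight) | $n\kappa$ (tight) |

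## II. Notation and Background

### A. Notation

Throughout, $n\ge2$ and $d=n(n+1)/2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\mathrm{sv}_k$ is the $k$th largest singular value. We use the affine-invariant metric, with distance $\operatorname{dist}$ and closed balls $\mathcal B(X,r)$.

We need one covering estimate. For $0<\tau\le1$, the $p\times q$ matrices of rank at most $k$ and spectral norm at most $2$ have a spectral-norm $\tau$-net of size at most

$$(C/\tau)^{k(p+q)}. \tag{1}$$

To see this, write such a matrix as $UV^\top$ with $k$-column factors of norm at most $2$, and take volumetric nets for the factors.

### B. Background on the SPD manifold

A *frame* at $X$ is a square matrix $B$ with $BB^\top=X$. Geodesics through $X$ have the form $Be^{t\xi}B^\top$ with $\xi$ symmetric, and their speed is $\|\xi\|_F$. As in [1], the transformed gradient is

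$$P_f(X)=B^\top\nabla f(X)B.$$

Its spectrum does not depend on the frame, and $\|P_f(X)\|_F$ is the Riemannian gradient norm. The Hessian form $\operatorname{Hess}f(X)[\xi]$ is the second derivative of $f(Be^{t\xi}B^\top)$ at $t=0$. We write $\operatorname{Hess}f\preceq L$ when this form is at most $L\|\xi\|_F^2$, and similarly for lower bounds.

Let $|f|_{k,X}$ be the norm of the $k$th derivative of $H\mapsto f(B(I+H)B^\top)$ at zero, with $H$ measured in Frobenius norm. Put

$$\|f\|_{C^2}=\sup_X\big(|f|_{0,X}+|f|_{1,X}+|f|_{2,X}\big).$$

Since $e^{t\xi}=I+t\xi+t^2\xi^2/2+\cdots$, this norm bounds the value, the Riemannian gradient and the Riemannian Hessian.

We use two standard functions. The first is $Q(X)=\frac12\operatorname{dist}(X,I)^2$, for which $P_Q(X)$ is orthogonally similar to $\log X$. At $X=\operatorname{diag}(e^{a_i})$ with $B=X^{1/2}$, differentiating $\frac12\operatorname{tr}(\log X)^2$ gives

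$$\operatorname{Hess}Q(X)[\xi]=\sum_{i,j}\xi_{ij}^2\,\frac{a_i-a_j}{2}\coth\frac{a_i-a_j}{2}.$$

Therefore

$$1\preceq\operatorname{Hess}Q(X)\preceq1+\|\log X\|_2. \tag{2}$$

The second is the S-divergence [13],

$$S_Z(X)=\log\det\frac{X+Z}{2}-\frac12\log\det(XZ)=\sum_i\log\cosh\frac{s_i}{2},$$

where $s_i=s_i(X,Z)$ are the logarithms of the eigenvalues of $Z^{-1}X$. The matrix $R=B^\top(X+Z)^{-1}B$ satisfies $0\prec R\prec I$, and

$$\log\det\big(B(I+H)B^\top+Z\big)=\log\det(X+Z)+\log\det(I+RH). \tag{3}$$

It follows that $P_{S_Z}=R-\frac12I$, whose eigenvalues are $\frac12\tanh(s_i/2)$. Also $\operatorname{Hess}S_Z[\xi]=\operatorname{tr}(R\xi(I-R)\xi)$. Diagonalizing $R$ gives

$$\|P_{S_Z}\|_2\le\tfrac12,\qquad 0\preceq\operatorname{Hess}S_Z\preceq\tfrac12. \tag{4}$$

### C. Two classes of methods

**Definition 1 (Update method).** An update method of radius $r$ starts at $X_0=I$. At step $t\ge1$, it chooses $s<t$ and $X_t\in\mathbb P^n$ with $\operatorname{rank}(X_t-X_s)\le1$. For every $t\ge0$, it receives the restriction of $f$ to $\mathcal B(X_t,r)$.

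**Definition 2 (Measurement method).** At each step, a measurement method chooses any $X\in\mathbb P^n$ and any finite linear combination of the value and partial derivatives of $f$ at $X$, of any orders. It receives this real number exactly.

Both kinds of method may be randomized and adaptive, with arbitrary measurable computations. Both may ask arbitrary yes/no questions about $f$, and we call the answers *advice bits*. The output can be any SPD matrix. A point is *visited* if it is an iterate, a query point or the output.

A gradient–vector product costs $n$ measurements, so R1RSD with a fixed step size belongs to both classes. Momentum steps may violate Definition 1, but Definition 2 allows them.

## III. Construction of the Hard Instances

We hide a random matrix $Z$ in a perturbed copy of $S_Z$. Fix $\rho\ge C\log n$ with $C$ sufficiently large, so that in particular $\rho\ge100$, and write $\Lambda=n\rho$.

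### A. Target selection

Let $p=\lceil n/2\rceil$ and $q=\lfloor n/2\rfloor$. Draw $W$ uniformly from the spectral-norm unit ball of $\mathbb R^{p\times q}$. Let $\Pi$ be the orthogonal projector onto the range of $\binom{I_q}{W}$, and set

$$Z=e^{\rho}\Pi+e^{-\rho}(I-\Pi).$$

We say that $X$ *locates* $Z$ if $|s_i(X,Z)|>\rho/2$ for at most $n/32$ indices. Since $\operatorname{dist}(X,Z)^2=\sum_i s_i^2$,

$$\operatorname{dist}(X,Z)\le\rho\sqrt n/12\quad\Longrightarrow\quad X\text{ locates }Z. \tag{5}$$

**Lemma 1.** Every fixed $X\in\mathbb P^n$ locates $Z$ with probability at most $e^{-n^2\rho/20}$.

*Proof.* Let $k=\lfloor n/32\rfloor$, and suppose $X$ locates two targets $Z,Z'$ built from $W,W'$. Then $Z^{-1/2}X^{1/2}$ and $X^{-1/2}Z'^{1/2}$ both have $\mathrm{sv}_{k+1}\le e^{\rho/4}$. By the singular value inequality for products,

$$\mathrm{sv}_{2k+1}(Z^{-1/2}Z'^{1/2})\le e^{\rho/2}.$$

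We also have

$$(I-\Pi)Z^{-1/2}Z'^{1/2}\Pi'=e^{\rho}(I-\Pi)\Pi',\qquad W'-W=\begin{pmatrix}-W&I_p\end{pmatrix}(I-\Pi)\Pi'\begin{pmatrix}I_q\\W'\end{pmatrix}.$$

Hence $\mathrm{sv}_{2k+1}(W'-W)\le\tau:=2e^{-\rho/2}$.

Fix one such $W'$. If none exists, there is nothing to prove. By (1), all $W$ whose targets are located by $X$ lie in $(C/\tau)^{2kn}$ spectral-norm balls of radius $2\tau$. Each ball has probability at most $(2\tau)^{pq}$. Since $2kn\le n^2/16$ and $pq\ge2n^2/9$, the total is at most $(C\tau)^{n^2/8}\le e^{-n^2\rho/20}$. ∎

### B. Noisy local expansions

One exact gradient of $S_Z$ reveals $Z$. To prevent this, we replace the part that depends on $Z$ by noisy Taylor polynomials, joined by a partition of unity. The overlap of the partition must be polynomial in $n$. The following lemma is proved in the Appendix.

**Lemma 2.** Let $0<\delta\le1/(10d)$, $\eta=\delta/d$ and $K=8000d^2$. There are countably many centers $Y_i\in\mathbb P^n$ and smooth functions $\chi_i\ge0$ with $\sum_i\chi_i=1$ such that:

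1. $\chi_i$ is supported in $\mathcal B(Y_i,2\delta)$;
2. every ball of radius $\eta$ meets at most $K$ supports;
3. $|\chi_i|_{k,X}\le n^C\delta^{-k}$ for $k=0,1,2$ and all $X$.

Define

$$h_Z(X)=\log\det(X+Z)-\log\det(X+I).$$

The function $S_Z-h_Z$ does not depend on $W$, because $\det Z$ is fixed. From $e^{-\rho}I\preceq Z\preceq e^{\rho}I$ and (3),

$$|h_Z|\le n\rho,\qquad |h_Z|_{k,X}\le C\sqrt n\quad(k=1,2,3). \tag{6}$$

Fix a frame $A_i$ at $Y_i$, and let $H_i(X)=A_i^{-1}XA_i^{-\top}-I$. In orthonormal coordinates on symmetric matrices, let $\pi_\theta$ be the polynomial of degree at most two with coefficient vector $\theta$. There are at most $n^4$ coefficients. Let $\theta_i(Z)$ be the coefficient vector of the second-order Taylor polynomial of $h_Z$ in the chart $H_i$. By (6), $\|\theta_i(Z)\|\le\Lambda^C$.

Draw independent standard Gaussian vectors $g_i$, independently of $Z$. With $\sigma=\delta^3/\Lambda^3$, set

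$$\Theta_i=\theta_i(Z)+\sigma g_i\mathbf 1\{\|g_i\|\le\Lambda^3\},\qquad \tilde h(X)=\sum_i\chi_i(X)\,\pi_{\Theta_i}(H_i(X)). \tag{7}$$

We call $\Theta_i$ the $i$th *block*. The noise is drawn once and is part of the objective, so all oracle answers remain exact.

**Lemma 3.** There is an absolute constant $C_0$ such that, for $\delta=\Lambda^{-C_0}$, the error $E=\tilde h-h_Z$ satisfies $\|E\|_{C^2}\le\rho^{-2}$ for every realization.

*Proof.* Write $E=\sum_i\chi_iE_i$, where $E_i=\pi_{\Theta_i}\circ H_i-h_Z$. On the support of $\chi_i$ we have $\|H_i\|_F\le3\delta$. On this Frobenius ball, derivatives in the chart and the norms $|\cdot|_{k,X}$ agree up to absolute factors. Taylor's theorem and (6) give

$$|E_i|_{k,X}\le C\sqrt n\,\delta^{3-k}+C\sigma\Lambda^3\le C\sqrt n\,\delta^{3-k}\qquad(k\le2).$$

The product rule and Lemma 2 now yield $\|E\|_{C^2}\le n^C\delta$. This is at most $\rho^{-2}$ when $C_0$ is large. ∎

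We fix this $\delta$ from now on. Both $\eta$ and $\sigma$ are then at least $\Lambda^{-C}$.

### C. Information carried by a query

The next lemma says that Gaussian observations reveal little about $Z$ if their means can be predicted from a short message.

**Lemma 4.** Suppose vectors $o_1,\dots,o_J$ are generated by

$$o_j=a_j(Z,o_{<j})+\sigma\gamma_j,$$

where the $\gamma_j$ are independent standard Gaussian vectors, independent of $Z$. Suppose there are messages $\omega_j(Z,o_{<j})$ whose full sequence takes at most $M$ values, and predictors $\hat a_j(\omega_{\le j},o_{<j})$ that always satisfy $\|a_j-\hat a_j\|^2\le\sigma^2/J$. Then any matrix computed from the observations locates $Z$ with probability at most $\sqrt{eM}\,e^{-n^2\rho/40}$.

*Proof.* Let $\Pr'$ be the law of $(Z,o)$ when each $a_j$ is replaced by $\hat a_j$. The likelihood ratio of the original law to $\Pr'$ is a product of $J$ Gaussian ratios. Under $\Pr'$, the conditional second moment of the $j$th ratio is $\exp(\|a_j-\hat a_j\|^2/\sigma^2)\le e^{1/J}$. The full ratio therefore has second moment at most $e$. By Cauchy–Schwarz, $\Pr[\mathcal E]\le\sqrt{e\Pr'[\mathcal E]}$ for every event $\mathcal E$.

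Under $\Pr'$, the observations are determined by $\gamma$ and the messages. Given $\gamma$, the computed matrix belongs to a list of $M$ matrices that does not depend on $Z$. By Lemma 1, it locates $Z$ with $\Pr'$-probability at most $Me^{-n^2\rho/20}$. ∎

**Lemma 5.** There is an absolute constant $c_1>0$ with the following property. Let $u$ be a fixed smooth function. Let $f$ be a random objective that agrees with $u+\tilde h$ on $\mathcal B(X,\eta)$ whenever $X$ does not locate $Z$. Run on $f$ either

- an update method of radius at most $\eta$ with $T\le c_1n\rho/\log\Lambda$ updates, or
- a measurement method with $N\le c_1n^2\rho/\log\Lambda$ measurements,

using at most $n^2\rho/100$ advice bits. The probability that some visited point locates $Z$ is at most $e^{-n^2\rho/100}$.

*Proof.* **Step 1: reductions.** Replacing $b$ advice bits by coin flips reduces the success probability by a factor of at most $2^b$. It is thus enough to prove the bound $e^{-n^2\rho/50}$ without advice. We condition on the internal randomness of the method. The runs on $f$ and on $u+\tilde h$ agree until a visited point locates $Z$, so we may take $f=u+\tilde h$.

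Next we remove the indicator in (7), extending the method arbitrarily, within its budget, to any answers that can now occur. Put $J=T+1$ or $J=N$, as appropriate. Each query involves at most $K$ blocks. When a block is first involved, its vector $g_i$ is independent of the past. The run therefore changes with probability at most

$$JK\Pr[\|g_i\|>\Lambda^3]\le JKe^{-\Lambda^2}. \tag{8}$$

We now verify the hypotheses of Lemma 4 for each class.

**Step 2: update methods.** At step $t$, disclose all blocks whose supports meet $\mathcal B(X_t,\eta)$. These determine the oracle answer. Let $o_t$ list the blocks not disclosed earlier, padded with pure noise to $K$ blocks. Its mean $a_t$ lists the corresponding vectors $\theta_i(Z)$, and its noise is fresh.

Choose frames recursively, starting from $B_0=I$. If $X_t=B_s(I+\alpha yy^\top)B_s^\top$ with $\|y\|=1$, let

$$B_t=B_s\big(I+(\sqrt{1+\alpha}-1)yy^\top\big),\qquad R_t=B_t^\top(X_t+Z)^{-1}B_t.$$

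By the Sherman–Morrison formula, each of the three factors of $R_t$ differs from its counterpart in $R_s$ by rank at most one. Moreover $0\prec R_s,R_t\prec I$. Thus, however long the step is,

$$\operatorname{rank}(R_t-R_s)\le3,\qquad\|R_t-R_s\|_2\le1. \tag{9}$$

For $t\ge1$, let $\omega_t$ specify $R_t-R_s$ and $h_Z(X_t)$ to accuracy $\tau$. Let $\omega_0$ specify $R_0$ and $h_Z(I)$ to the same accuracy. By (1), (6) and (9),

$$\log M\le C(n^2+nT)\log(\Lambda/\tau).$$

Adding increments along the ancestors of $X_t$ recovers $R_t$ to within $(T+1)\tau$.

By (3),

$$h_Z\big(B_t(I+H)B_t^\top\big)=h_Z(X_t)+\log\det(I+R_tH)-\log\det(I+R_t^\circ H),$$

where $R_t^\circ=B_t^\top(X_t+I)^{-1}B_t$ is known. Every center disclosed at step $t$ is within distance $3\delta$ of $X_t$. It therefore has $\|H\|_2\le1/4$ in this chart, and the change to its own chart is a known congruence by a matrix of norm at most $2$. For $\|R\|_2\le2$ and $\|H\|_2\le1/4$, we have $\|(I+RH)^{-1}\|_2\le2$. The Taylor coefficients at these centers are consequently $n^C$-Lipschitz functions of $(h_Z(X_t),R_t)$.

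Substituting the decoded values gives a predictor with $\|a_t-\hat a_t\|\le n^C(T+1)\tau$. This is at most $\sigma/\sqrt J$ for $\tau=\Lambda^{-C}$ with a suitable $C$. Hence Lemma 4 applies with

$$\log M\le C(n^2+nT)\log\Lambda.$$

**Step 3: measurement methods.** By (7), each answer is a known number plus a known linear functional of at most $K$ blocks of $\Theta=(\Theta_i)_i$. Apply Gram–Schmidt to these functionals as they arrive. The answers are equivalent to observations $o_t=\langle w_t,\Theta\rangle$, where $w_t$ is a unit vector determined by the past and orthogonal to its predecessors. If a functional lies in the span of earlier ones, its answer is already known, and we let $o_t$ be pure noise.

Conditioning a standard Gaussian on earlier linear observations leaves it standard on their orthogonal complement. Thus $o_t=a_t+\sigma\gamma_t$, with fresh standard Gaussian $\gamma_t$ and $a_t=\langle w_t,\theta(Z)\rangle$. This conditioning argument is familiar from matrix–vector lower bounds such as [14].

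The vector $w_t$ involves at most $NK$ blocks, so $|a_t|\le\Lambda^C$. Let both the message and the predictor be $a_t$ rounded to a multiple of $\sigma/\sqrt N$. Lemma 4 applies with $\log M\le CN\log\Lambda$.

**Step 4: conclusion.** For small $c_1$ and $\rho\ge C\log n$, both cases have $\log M\le n^2\rho/1000$. A union bound over the at most $J+1$ visited points, together with (8), bounds the success probability by

$$(J+1)\sqrt{eM}\,e^{-n^2\rho/40}+JKe^{-\Lambda^2}\le e^{-n^2\rho/50}.\qquad∎$$

## IV. Performance Limits

We first specify the function classes, since two hypotheses of [1] need adjustment.

The first is the spectral gap, which [1] requires of $P_f(X)$ at every $X$. It fails whenever a $C^1$ function $f$ has a strict local minimizer. Indeed, for small $a>0$, the function $f-a\log\det$ has a nearby local minimizer, and there $P_f=aI$. We use no gap assumption in either our lower or our upper bounds.

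Second, no function on $\mathbb P^n$ is both strongly convex and $L$-smooth on the whole manifold [3, Prop. 28]. Smoothness must be localized or relaxed. With $\kappa=L/\mu$, we consider $C^\infty$ functions under the following assumptions.

**A1.** $\operatorname{Hess}f\succeq\mu>0$ on $\mathbb P^n$, and $\min f=0$.

**A2.** $\operatorname{Hess}f\preceq L$ on the order interval $\mathcal D=\{X:e^{-\kappa/5}I\preceq X\preceq e^{\kappa/5}I\}$, and $\mathcal D$ contains the minimizer.

**A3.** $\operatorname{Hess}f(X)\preceq L+\|P_f(X)\|_2$ for all $X$, and $\|P_f(I)\|_2\le L$.

Assumption A3 is a spectral-norm analogue of the relaxed smoothness of [15]. Our strongly convex instances satisfy all three assumptions, while each upper bound needs only one of A2 and A3.

Fix a sufficiently small absolute constant $c_*$ and a sufficiently large one $C_*$. We call a method *$x$-limited* if it uses at most $c_*n^2x$ advice bits and is either

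- an update method of radius at most $(nx)^{-C_*}$ with at most $c_*nx/\log(nx)$ updates, or
- a measurement method with at most $c_*n^2x/\log(nx)$ measurements.

The constants are chosen so that Lemma 5 applies to $x$-limited methods whenever $x\ge C_*\log n$ and $\rho\le x\le256\rho$.

### A. Geodesically smooth functions

**Theorem 1.** Let $L,D_0>0$ and $\epsilon=L\sqrt n/16$, and suppose $\nu:=LD_0/\epsilon^2\ge C_*\log n$. There is a distribution on $C^\infty$ functions satisfying

$$f\ge0,\qquad f(I)\le D_0,\qquad -L\preceq\operatorname{Hess}f\preceq L\ \text{ on }\mathbb P^n,$$

such that every $\nu$-limited method visits a point with Riemannian gradient norm at most $\epsilon$ with probability at most $e^{-cn^2\nu}$.

*Proof.* By scaling, take $L=1$. Put $\rho=\nu/256$ and $f=1+S_Z+E$. By (4) and Lemma 3, $f$ is nonnegative and has the stated Hessian bounds. Also $f(I)\le n\rho/2+2\le n\rho=D_0$.

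If $X$ does not locate $Z$, then

$$\|P_f(X)\|_F\ge\tfrac12\tanh(\rho/4)\sqrt{n/32}-\rho^{-2}\ge\sqrt n/13>\epsilon.$$

Since $f-\tilde h$ is a fixed function, Lemma 5 gives the claim. ∎

The ratio $\nu$ can be arbitrarily large for every $n$. Thus a rank-one iteration bound that depends only on $n$ and $LD_0/\epsilon^2$, as that of [1, Thm. 1] does, can improve on their product by at most a logarithmic factor in this range.

### B. Geodesically strongly convex functions

**Theorem 2.** Let $\kappa=L/\mu\ge C_*\log n$. There is a distribution on functions satisfying A1–A3 such that every $\kappa$-limited method visits a point with $f(X)\le10^{-4}f(I)$ with probability at most $e^{-n^2\kappa/1000}$.

*Proof.* Put $\rho=\kappa/10$. By scaling, take $\mu=1/2$ and $L=5\rho$.

**The objective.** Let $f_0=Q+4\rho S_Z-m_0$, where $m_0\ge0$ makes the minimum zero. By orthogonal invariance, $m_0$ does not depend on $W$. The gradient of $f_0$ vanishes at

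$$X^\circ=e^{x}\Pi+e^{-x}(I-\Pi),$$

where $x\in(0,\rho)$ solves $x=2\rho\tanh((\rho-x)/2)$. This equation gives $\rho-x<\log3$, so $\operatorname{dist}(X^\circ,Z)\le\sqrt n\log3$.

Let $f_1=f_0+4\rho E$. By (2), (4) and Lemma 3, $f_1$ is $\frac12$-strongly convex and $|\min f_1|\le4/\rho$. Its gradient at $X^\circ$ has norm at most $4/\rho$, so its minimizer $X^\star$ is within $8/\rho$ of $X^\circ$.

Choose a smooth radial bump $\beta$ that equals one on $\mathcal B(X^\circ,1/2)$ and vanishes outside $\mathcal B(X^\circ,1)$, with $\|\beta\|_{C^2}\le C$. Define

$$f=f_1-(\min f_1)\,\beta.$$

Then $\|f-f_0\|_{C^2}\le C/\rho\le1/4$.

**The assumptions.** By (2) and (4),

$$\tfrac12\preceq\operatorname{Hess}f(X)\preceq\|\log X\|_2+2\rho+\tfrac54, \tag{10}$$

$$\big|\,\|P_f(X)\|_2-\|\log X\|_2\,\big|\le2\rho+\tfrac14. \tag{11}$$

The point $X^\star$ is critical for $f$ and $f(X^\star)=0$, which proves A1. The set $\mathcal D=\{X:\|\log X\|_2\le2\rho\}$ contains $X^\star$, so (10) proves A2. Combining (10) and (11) proves A3.

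**The lower bound.** We have $f(I)\le4\rho S_Z(I)+\frac14\le3n\rho^2$ and $f(X)\ge\frac14\operatorname{dist}(X,X^\star)^2$. Hence $f(X)\le10^{-4}f(I)$ implies

$$\operatorname{dist}(X,Z)\le0.035\,\rho\sqrt n+2\sqrt n\le\rho\sqrt n/12.$$

By (5), such a point locates $Z$. Every point of $\mathcal B(X^\circ,2)$ also locates $Z$, so $\beta$ vanishes on $\mathcal B(X,\eta)$ whenever $X$ does not. Finally, $f_1/(4\rho)-\tilde h$ is a fixed function. Lemma 5 therefore applies to $f/(4\rho)$. ∎

**Corollary 1.** Let $\kappa\ge C_*\log n$. Suppose a method reaches $f(X)\le10^{-4}f(I)$ with probability at least $1/2$ on every function satisfying A1–A3.

1. If it starts at $I$ and moves by rank-one updates, it needs $\Omega(n\kappa/\log(n\kappa))$ iterations. This holds even with all derivatives at its iterates and an exact line search along each chosen rank-one direction.
2. If it uses only values and gradient–vector products, it needs $\Omega(n\kappa/\log(n\kappa))$ queries.
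3. If it uses only values and full gradients, it needs $\Omega(\kappa/\log(n\kappa))$ queries.

*Proof.* The queries in parts 2 and 3 cost at most $n+1$ and $d+1$ measurements, respectively. For part 1, only the line search needs to be simulated.

The hard objective differs by at most $Cn\rho^2$ from the known $1$-strongly convex function $Q+4\rho S_I$. Along any unit-speed geodesic, the minimizers of the two functions are therefore within $C\rho\sqrt n$ of each other. Thus $O(\log(n\kappa))$ advice bits specify the exact step to within half the radius $(n\kappa)^{-C_*}$. One update to the rounded point discloses $f$ around the exact line minimizer, and a second update moves there. Theorem 2 applies after a change of constants. ∎

The region on which smoothness is imposed matters. By (10), our instances are $O(\rho\sqrt n)$-smooth on the Riemannian ball $\mathcal B(I,5\rho\sqrt n)$, which contains their initial sublevel set. In terms of the condition number $\kappa'=\Theta(\rho\sqrt n)$ on this ball, the three bounds are $\tilde\Omega(\sqrt n\,\kappa')$, $\tilde\Omega(\sqrt n\,\kappa')$ and $\tilde\Omega(\kappa'/\sqrt n)$, for $\kappa'\ge C\sqrt n\log n$. The last improves the bound of [3] on $\mathbb P^n$ by a factor $\sqrt n$ and extends it to randomized methods. We do not claim that these bounds for balls are tight.

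## V. Matching Upper Bounds

Under A1 and A2, the number of updates and the number of measurements in Theorem 2 are optimal up to $O(\log(n\kappa))$. This follows from a standard constrained gradient step (compare [16]).

The set $\mathcal D$ is compact and geodesically convex. Given $X\in\mathcal D$, let $X^+$ minimize over $Y\in\mathcal D$ the Riemannian first-order model of $f$ at $X$ plus $\frac L2\operatorname{dist}(X,Y)^2$. Smoothness and strong convexity give

$$f(X^+)\le\min_{Y\in\mathcal D}\Big\{f(Y)+\tfrac{L-\mu}{2}\operatorname{dist}(X,Y)^2\Big\}\le(1-1/\kappa)f(X).$$

For the last inequality, take $Y$ a fraction $1/\kappa$ of the way from $X$ to the minimizer. Each step needs $d$ measurements. It can also be carried out by $n$ rank-one updates, one for each eigenvalue of $B^{-1}X^+B^{-\top}$.

This step is expensive in arithmetic. Under A1 and A3, a small change to R1RSD gives the same number of updates with $O(\log n)$ gradient–vector products per iteration.

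**Algorithm 1 (R1RSD without a spectral gap).** Start at $X_0=I$, and let $r=\lceil\log_4(2n)\rceil$. At $X_t=BB^\top$, write $P=P_f(X_t)$ and stop if $P=0$. Otherwise:

1. Draw a uniform unit vector $u_0$, and compute $u_{j+1}=Pu_j/\|Pu_j\|$ for $0\le j<r$.
2. Normalize the nonzero vectors among $u_{r-1}\pm u_r$. Let $y$ be the one with larger $|y^\top Py|$, and set $\lambda=y^\top Py$.
3. Set $a=\lambda/(2L+4|\lambda|)$ and $X'=X_t+(e^{-a}-1)Byy^\top B^\top$.
4. Set $X_{t+1}=X'$ if $f(X')\le f(X_t)$, and $X_{t+1}=X_t$ otherwise.

Gap-free analysis of the power method is classical [17]. Step 2 handles the possibility that $P$ is indefinite.

**Lemma 6.** With probability at least $1/12$, $|\lambda|\ge\|P\|_2/2$.

*Proof.* Let $z$ be the component of $u_0$ along a unit dominant eigenvector. As in [1, Lemma 1], the moments $\mathbb Ez^2=1/n$ and $\mathbb Ez^4\le3/n^2$ give $\Pr[z^2\ge1/(2n)]\ge1/12$ by the Paley–Zygmund inequality.

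The norms $\|Pu_j\|$ are nondecreasing, because $\|Pu_j\|=u_j^\top Pu_{j+1}\le\|Pu_{j+1}\|$. On the event above,

$$\|Pu_{r-1}\|^r\ge\|P^ru_0\|\ge|z|\,\|P\|_2^r\ge(\|P\|_2/2)^r.$$

For $w_\pm=u_{r-1}\pm u_r$, we have $w_+^\top Pw_+-w_-^\top Pw_-=4\|Pu_{r-1}\|$ and $\|w_+\|^2+\|w_-\|^2=4$. Hence $|\lambda|\ge\|Pu_{r-1}\|$. ∎

**Theorem 3.** Let $D_0=f(I)$.

1. Under A1 and A3, Algorithm 1 satisfies $\mathbb Ef(X_T)\le\big(1-\frac1{192n\kappa}\big)^TD_0$.
2. If $f\ge0$ and $\operatorname{Hess}f\preceq L$ on $\mathbb P^n$, then Algorithm 1 with $a=\lambda/L$ satisfies $\mathbb E\min_{t<T}\|P_f(X_t)\|_F^2\le96nLD_0/T$.

*Proof.* For part 1, let $\xi=-\operatorname{sgn}(\lambda)yy^\top$ and $\gamma(s)=Be^{s\xi}B^\top$, so that $X'=\gamma(|a|)$. Let $P(s)$ be the transformed gradient in the parallel frame $Be^{s\xi/2}$, and put $\ell(s)=L+\|P(s)\|_2$. The derivative $P'(s)$ is the Hessian operator applied to $\xi$, so A1 and A3 give $\|P'(s)\|_F\le\ell(s)$. By Grönwall's inequality, $\ell(s)\le2\ell(0)$ for $0\le s\le1/4$. On this interval,

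$$f(\gamma(s))\le f(X_t)-|\lambda|s+\ell(0)s^2.$$

On the event of Lemma 6, $\ell(0)\le L+2|\lambda|$. The step $s=|a|\le1/4$ then decreases $f$ by at least $\lambda^2/(4L+8|\lambda|)$, which is increasing in $|\lambda|$.

Put $G=\sqrt{2\mu f(X_t)/n}$. Strong convexity gives $2\mu f\le\|P_f\|_F^2\le n\|P_f\|_2^2$. Applying this at $X_t$ gives $G\le\|P\|_2$. Applying it at $I$ and using $f(X_t)\le f(I)$ gives $G\le L$. With probability at least $1/12$, the decrease is therefore at least

$$\frac{G^2}{16(L+G)}\ge\frac{f(X_t)}{16n\kappa}.$$

Since $f$ never increases, part 1 follows.

For part 2, each step decreases $f$ by at least $\lambda^2/(2L)$. Lemma 6 gives $\mathbb E[\lambda^2\mid X_t]\ge\|P\|_F^2/(48n)$. Summing over $t$ proves the claim. ∎

## VI. Conclusion

Under A1–A3 with $\kappa\ge C\log n$, the number of rank-one updates needed to reduce the objective by a factor of $10^4$ lies between $cn\kappa/\log(n\kappa)$ and $Cn\kappa$. The same holds for gradient–vector products. Better local direction rules and exact line search cannot remove the product $n\kappa$ from a rank-one method, and momentum cannot remove it from a method based on gradient–vector products.

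These are black-box results. They do not constrain a solver that reads the coefficients of a particular Riccati or Lyapunov equation. We have not determined the remaining logarithm, the dependence on smaller target errors, or the sharp dependence on $n$ for Riemannian balls.

## Appendix: Proof of Lemma 2

We adapt the low-multiplicity coverings of Erdős and Rogers [18], using the Lovász local lemma as in Füredi and Kang [19].

**The centers.** The manifold is homogeneous, with sectional curvatures in $[-1/2,0]$. Let $v_d$ be the volume of the Euclidean unit ball. By volume comparison, a ball of radius $r\le6\delta$ has volume between $v_dr^d$ and $2v_dr^d$.

Let $\mathcal N$ be a maximal $\eta$-separated set. Take a Poisson process with constant intensity, chosen so that a ball of radius $\delta-\eta$ contains $m=10d^2$ points on average. A ball of radius $\delta+4\eta$ then contains on average at most

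$$2\Big(\frac{1+4/d}{1-1/d}\Big)^dm\le400m$$

points. Call $Y\in\mathcal N$ *bad* if $\mathcal B(Y,\delta-\eta)$ contains no point, or if the open ball of radius $\delta+4\eta$ about $Y$ contains more than $K=800m$ points. By the Poisson tail bound, this has probability at most $2e^{-m}$.

This event is independent of the family of events at net points farther than $5\delta$ from $Y$. By volume, at most $2(12d)^d$ net points are within $5\delta$ of $Y$. The local lemma states that finitely many events of probability at most $p$, each independent of all but $D$ others, can all be avoided if $ep(D+1)\le1$. This condition holds here. So for every finite subset of $\mathcal N$, there is a configuration in which none of its points is bad.

Exhaust $\mathcal N$ by finite subsets. On each compact set, the resulting configurations eventually have a bounded number of points. A diagonal subsequence therefore converges locally, with multiplicities. Nonemptiness of closed balls and upper bounds on counts in open balls pass to the limit, so the limit has no bad net point. Let $Y_i$ be its points.

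Every $X$ is within $\eta$ of $\mathcal N$. Hence some center is within $\delta$ of $X$, and at most $K$ centers are within $\delta+2\eta$ of $X$.

**The partition.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Set

$$\psi_i(X)=\psi\Big(\frac{\operatorname{dist}(X,Y_i)^2-\delta^2}{\delta\eta}\Big),\qquad\chi_i=\frac{\psi_i}{\sum_j\psi_j}.$$

The denominator is at least one, and $\psi_i$ is supported within distance $\delta+\eta$ of $Y_i$. This proves properties 1 and 2.

On that support, the first two derivatives of the squared distance have norms at most $4\delta$ and $C$, by (2) and homogeneity. Thus $|\psi_i|_{k,X}\le C\eta^{-k}$ for $k\le2$. The quotient rule gives $|\chi_i|_{k,X}\le C(K/\eta)^k\le n^C\delta^{-k}$, which is property 3. ∎
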